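# Change point detection in sparse dynamic networks beyond positivity: a zero-sum criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heterogeneous dynamic network, the probability matrices vary from layer to layer, while their column space changes only at a few time points. When the average degree $d$ of a layer is below one, the method of Zhang, Zhang, Sun and Wang needs about $d^{-2}$ layers between change points. About $d^{-1}$ suffice if every layer is positive semidefinite. We ask which other assumptions on the eigenvalues give the shorter spacing, and find a subset-sum criterion. Suppose that the layers share a normalized spectrum $\lambda_1\ge\dots\ge\lambda_r$, while their eigenvectors move freely within the subspace. For changes of constant size, the required spacing is $1/\{d(\gamma^2+d)\}$ up to logarithmic factors, where $\gamma$ is the smallest absolute value of a nonempty subset sum of $\lambda_2,\dots,\lambda_r$. The criterion extends to any fixed compact set of spectra. The upper bound is attained by a polynomial-time algorithm that does not know the spectra and recovers the change points exactly. The lower bound holds for low-degree polynomials when the leading eigenvalue dominates the others.

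## 1 Introduction

The intensity of interaction in a network often fluctuates much faster than its latent structure. It is then useful to detect changes of structure while treating the fluctuations as a nuisance. This is hardest when each layer is too sparse to be analyzed alone, because layers must be pooled and their signals may cancel.

Much of the theory of network change points assumes piecewise constant probability matrices (Wang et al., 2021). Zhang et al. (2023) instead adopt the common subspace model of Arroyo et al. (2021) and define a change point as a change of column space. Let $\Delta$ be the spacing between changes of constant size, and let $d\le1$ be the order of the average degree. Their method pools squared adjacency matrices, following Lei and Lin (2023), and needs $\Delta d^2$ to be large. Their impossibility result applies only when $\Delta d$ is small. In their Remark 1, they note that the gap disappears for positive semidefinite layers, which can simply be added (see also Paul and Chen, 2020).

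Later work indicates that some assumption is needed. Lei et al. (2024) prove a low-degree barrier at $d^{-2}$ layers for a two-block model. Agterberg (2026) obtains the analogous barrier, with a matching algorithm, for common subspace estimation under Gaussian noise. Both hard instances flip the sign of one eigenvalue at random. Brahma et al. (2026) give optimal tests of subspace equality for denser networks, where pooling is unnecessary.

These results lead to a question that does not seem to have been asked: **which assumptions on the eigenvalues can replace positivity?** One might expect the answer to depend only on their signs. It depends on their subset sums. Layers with spectrum proportional to $(5,2,-1)$ need a spacing of about $d^{-1}$, even when their sum is rank deficient. Layers with spectrum proportional to $(5,2,-1,-1)$ meet the barrier $d^{-2}$, although no eigenvalue ever changes.

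We define a cancellation margin $\gamma$ for any set of spectra and prove upper and lower bounds at $\Delta d(\gamma^2+d)\simeq1$, up to logarithmic factors. There are three consequences.

- Almost every fixed spectrum, of any signature, admits the spacing $d^{-1}$ in polynomial time. Every exponent between $1$ and $2$ occurs near the exceptional spectra.
- Among assumptions on the signature alone, exactly two avoid the barrier: all eigenvalues are positive, or only one is.
- Requiring the probability matrices to move in small steps avoids the barrier in rank two, but not in rank three.

Our algorithm builds the subspace one direction at a time. In this it resembles tensor Krylov methods (Savas and Eldén, 2013) and staircase learning (Abbe et al., 2022). Data-driven layer weights appear in Huang et al. (2023). The new ingredient is a trace argument showing that the process can stall only at a zero-sum block of eigenvalues. The lower bound uses the technique of Schramm and Wein (2022) and Rush et al. (2023).

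Section 2 defines the margin and the algorithm, and Section 3 states the main results. Section 4 works out examples and Section 5 concludes. Proofs are in the Appendix.

**Notations.** We write $a\prec b$, $a\preceq b$ and $a\simeq b$ for $a=o(b)$, $a=O(b)$ and $a=\Theta(b)$. The spectral norm, Frobenius norm and largest Euclidean row norm are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$. The entrywise product is $\circ$, and $[H,H']$ denotes concatenation of columns. The sum of the entries of a vector $x$ is $\Sigma(x)$. Let $[r]=\{1,\dots,r\}$, $e=\mathbf 1_n/\sqrt n$, $\ell=\log(n+T)$ and $\operatorname{sgn}(0)=1$.

## 2 Proposed method

We observe symmetric $n\times n$ matrices $A_1,\dots,A_T$ whose entries on and above the diagonals are independent Bernoulli variables. There are times $1=\tau_0<\tau_1<\dots<\tau_{K+1}=T+1$ such that
$$
P_t=\mathbb EA_t=\rho\,V^{(k)}M_t(V^{(k)})^\top,\qquad t\in[\tau_{k-1},\tau_k). \tag{1}
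$$
Here $V^{(k)}$ has orthonormal columns and $M_t$ is symmetric. The intervals $[\tau_{k-1},\tau_k)$ are called segments. Throughout, for fixed constants $R$ and $\alpha\in(0,1)$,
$$
0\le (P_t)_{ij}\le\rho\le 1/n,\qquad 1\le\operatorname{rank}(P_t)\le R,\qquad \sigma_{\min}(M_t)\ge\alpha n. \tag{2}
$$
This is the sparse regime of Zhang et al. (2023), with their $\alpha_n$ held constant.

Put $d=n\rho$ and $Q_t=P_t/d$, and let $\Pi_t$ be the projector onto the column space of $Q_t$. The change points are $\Gamma=\{\tau_1,\dots,\tau_K\}$. Their minimum spacing and magnitude are
$$
\Delta=\min_{k\in[K+1]}(\tau_k-\tau_{k-1}),\qquad \delta=\min_{k\in[K]}\|\Pi_{\tau_k}-\Pi_{\tau_k-1}\|_F^2>0,
$$
with $\delta=1$ if $K=0$.

We have $\|Q_t\|\le1$ and $\|Q_t\|_{2,\infty}\le n^{-1/2}$. An orthonormal $U$ with columns in the column space of $Q_t$ satisfies $U=Q_tQ_t^+U$, where $Q_t^+$ is the pseudoinverse. Hence
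$$
\|U\|_{2,\infty}\le 1/(\alpha\sqrt n). \tag{3}
$$

### 2.1 The cancellation margin

The *spectrum* of a layer is the ordered vector of nonzero eigenvalues of $Q_t$. By the Perron–Frobenius theorem, a spectrum of rank $r$ lies in
$$
\mathcal S_r=\{\lambda\in\mathbb R^r:\ \lambda_1\ge\dots\ge\lambda_r,\ \ \alpha\le|\lambda_j|\le\lambda_1\le1\text{ for all }j\}.
$$
A *class* is a nonempty compact set $\Lambda\subset\mathcal S_r$. Assuming that the spectra lie in a class leaves the eigenvectors of $M_t$ free to change at every step.

A *split* of $\lambda$ is a pair $(\mu,\nu)=(\lambda_J,\lambda_{J^c})$ with $1\in J\subsetneq[r]$. We call $\mu$ the visible part and $\nu$ the hidden part. The *cancellation margin* of $\Lambda$ is
$$
\gamma(\Lambda)=\min\big|w\,\Sigma(\nu)+(1-w)\,\Sigma(\nu')\big|. \tag{4}
$$
The minimum is over $w\in[0,1]$ and over splits $(\mu,\nu)$ and $(\mu,\nu')$ of members of $\Lambda$ that have the same visible part. The two splits may coincide. We set $\gamma(\Lambda)=1$ when $r=1$, so that $0\le\gamma(\Lambda)\le1$ always.

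Thus $\gamma(\Lambda)>0$ exactly when no hidden part sums to zero and the visible part determines the sign of the hidden sum.

A class is *rigid* if $\Sigma(\lambda)/\lambda_1$ is constant on it. Examples are a single spectrum, or a single spectrum multiplied by a varying activity level. In a rigid class $\mu$ determines $\Sigma(\nu)$, so for $r\ge2$,
$$
\gamma(\Lambda)=\min_{\lambda\in\Lambda}\ \min_{\emptyset\ne S\subset\{2,\dots,r\}}\Big|\sum_{j\in S}\lambda_j\Big|. \tag{5}
$$

### 2.2 Two search statistics

Suppose that some directions of the subspace have been found. The first lemma shows that either $Q_t$ maps them, or $e$, out of their span, or they reveal the visible part of a split.

**Lemma 1.** *Let $Q_t$ have rank $r$. Let $U\in\mathbb R^{n\times m}$, with $m<r$, be orthonormal with columns in the column space of $Q_t$, and put*
$$
\eta_t=\|(I-UU^\top)Q_t[e,U]\|.
$$
*If $m=0$, then $\eta_t\ge\alpha^2$. If $m\ge1$, let $g_t$ be the ordered vector of eigenvalues of $U^\top Q_tU$. Then the spectrum of $Q_t$ has a split $(\mu_t,\nu_t)$ with $\|g_t-\mu_t\|_\infty\le4\eta_t/\alpha^2$.*

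When the $\eta_t$ are large, the products $Q_t[e,U]$ expose a new direction. When they are small, the trace of $Q_t$ on the undiscovered directions is close to $\Sigma(\nu_t)$. A positive margin lets us read the sign of this trace from $g_t$. After multiplication by these signs, the undiscovered blocks all have positive trace, so their sum cannot vanish.

To avoid using knowledge of the class, we search over a family $\mathcal F_m$ of rules $s:[-1,1]^m\to\{-1,1\}$. It consists of

- the rules $s(x)=\operatorname{sgn}\{\theta x_1-\Sigma(x)\}$, for $\theta\in\mathbb R$;
- the rules that are constant on the cells of a partition of $[-1,1]^m$ into cubes of side $2/\lfloor(\log_2n)^{1/R}\rfloor$.

On any $L$ points, the first kind produces at most $2L+1$ sign vectors. For $m\le R$ there are at most $n$ rules of the second kind.

**Lemma 2.** *Let $\Lambda\subset\mathcal S_r$ have positive margin, and let $1\le m<r$. Suppose that $\Lambda$ is rigid or that $n\ge n_0(\Lambda)$. Then some $s\in\mathcal F_m$ satisfies*
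$$
s(x)\,\Sigma(\nu)\ge\gamma(\Lambda)-\kappa\|x-\mu\|_\infty
$$
*for all $x\in[-1,1]^m$ and all splits $(\mu,\nu)$ of members of $\Lambda$ with $\mu\in\mathbb R^m$. Here $\kappa=4R$ for a rigid class, and otherwise $\kappa\ge1$ depends only on $\Lambda$ and $R$.*

The signs and the signed sum are computed from separate node pairs. Let $\Omega_t$ be symmetric matrices with independent Bernoulli$(1/2)$ entries on and above the diagonals, independent of the data. Define
$$
B_t=A_t/d,\qquad B_t'=2\,\Omega_t\circ B_t,\qquad B_t''=2B_t-B_t'.
$$
Given a current estimate $\widehat U$, let $\widehat g_t$ be the ordered eigenvalues of $\widehat U^\top B_t'\widehat U$, truncated to $[-1,1]$. On a block $\mathcal I$ of $L$ consecutive layers, the two statistics are
$$
Y(H)=\frac1{\sqrt L}\,[B_tH]_{t\in\mathcal I},\qquad Z(s)=\frac1L\sum_{t\in\mathcal I}s(\widehat g_t)B_t''. \tag{6}
$$
For very small margins we also use a split version of the squared statistic of Lei and Lin (2023),
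$$
W=\sqrt{\frac d\ell}\;\frac1L\sum_{t\in\mathcal I}B_t''B_t'.
$$
These scalings give all three matrices a noise level of order at most
$$
\epsilon=\sqrt{\ell/(Ld)}.
$$

### 2.3 Detection algorithm

Let $\operatorname{clip}(H)$ project each row of $H$ onto the ball of radius $1/(\alpha\sqrt n)$. A *window* consists of $2R$ consecutive blocks of length $L$.

**Algorithm 1: subspace estimation in a window.** Given a threshold $b$, start with an empty $\widehat U$. For $m=0,\dots,R-1$, do the following.

1. On block $2m+1$, form the candidate $Y([e,\widehat U])$. If $m\ge1$, add the candidates $Z(s)$ for $s\in\mathcal F_m$. If $Ld^2\ge\ell^2$, add the candidate $W$.
2. Choose the candidate $X$ that maximizes $\|(I-\widehat U\widehat U^\top)X\|$. Stop if the maximum is at most $b$.
3. Let $u$ be a leading left singular vector of $(I-\widehat U\widehat U^\top)X$, and put $\widetilde U=\operatorname{clip}([\widehat U,u])$.
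4. On block $2m+2$, let $\check U$ contain the $m+1$ leading left singular vectors of $Y(\widetilde U)$. Set $\widehat U=\operatorname{clip}(\check U)$.

The output is the final $\widehat U$.

**Algorithm 2: change point detection.** For each $t\in[T]$, do the following.

1. Run Algorithm 1 on the windows $[t-2RL,t-1]$ and $[t+1,t+2RL]$, omitting any window not contained in $[T]$. Concatenate the outputs into a matrix $H$.
2. Let $F$ contain the left singular vectors of $H$ with singular values at least $\epsilon$.
3. Let $\widehat\Pi_t$ project onto the left singular vectors of $FF^\top B_tH$ with singular values above $\alpha/2$.

The output is $\widehat\Gamma=\{t\ge2:\|\widehat\Pi_t-\widehat\Pi_{t-1}\|_F>b\}$.

Both algorithms run in time polynomial in $n$ and $T$. They use the bounds $\rho$, $\alpha$ and $R$, but neither the ranks nor the classes.

## 3 Theory

**Assumption 1.** *The spectra in segment $k$ lie in a class $\Lambda^{(k)}$. Each $\Lambda^{(k)}$ is either rigid, in which case it may depend on $n$, or belongs to a fixed finite list of classes.*

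Write $\gamma_{\min}=\min_k\gamma(\Lambda^{(k)})$. Assumption 1 alone is no restriction, since the list may be $\mathcal S_1,\dots,\mathcal S_R$. Smaller classes have larger margins and make the next assumption weaker.

**Assumption 2.** *The block length satisfies $L\le n$ and $(4R+1)L\le\Delta$, and*
$$
Ld\,\min\{\gamma_{\min}^2+d/\ell,\ \delta\}\ge c_2\,\ell .
$$
*The threshold is $b=c_1\epsilon$.*

Here $c_1$ is a sufficiently large constant depending on $(\alpha,R)$. The constant $c_2$ is sufficiently large in terms of $\alpha$, $R$, $c_1$ and the list in Assumption 1. If $T\preceq n$, as in Zhang et al. (2023), one can take $L\simeq\Delta$.

**Proposition 1.** *Under Assumptions 1 and 2, consider a window contained in a segment of rank $r$. For large $n$, with probability at least $1-(n+T)^{-3}$, Algorithm 1 returns $r$ columns and*
$$
\|\widehat U-V\|_F\le c_0\epsilon
$$
*for some orthonormal basis $V$ of the subspace. The constant $c_0$ depends only on $(\alpha,R)$.*

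The margin thus determines when the subspace can be found, but does not enter the error bound.

**Theorem 1.** *Under Assumptions 1 and 2, for all large $n$,*
$$
\mathbb P(\widehat\Gamma=\Gamma)\ge1-(n+T)^{-1}.
$$

The conditions $\Delta d^2\delta\succ\ell^2$ and $T\preceq n$ of Zhang et al. (2023) imply Assumption 2 for a suitable $L$, even when $\gamma_{\min}=0$. When $\gamma_{\min}\simeq1$, it is enough that $\min\{\Delta,n\}\,d\,\delta\succ\ell$. For changes of constant size, this permits layers with only slightly more than $\ell$ edges each.

For the converse, call a class *diffuse* if all its members satisfy
$$
\alpha+\sum_{j\ge2}|\lambda_j|\le\lambda_1\le\frac12 . \tag{7}
$$
The first inequality keeps the probabilities in our construction positive. The second is a normalization of $\rho$.

**Theorem 2.** *Let $2\le r\le R$, and let $\Lambda\subset\mathcal S_r$ be a diffuse class with margin $\gamma$, possibly depending on $n$. Let $n$ be a multiple of $4^r$ and let $T=3\Delta$. There are two priors on sequences satisfying (1) and (2), with all spectra in $\Lambda$ and $\delta\ge2$, such that $\Gamma=\{\Delta+1\}$ under the first and $\Gamma=\{2\Delta+1\}$ under the second. The resulting laws $\mathbb P_1$ and $\mathbb P_2$ of the data have the following properties.*

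*(i) If $\Delta d\to0$, then $\|\mathbb P_1-\mathbb P_2\|_{TV}\to0$.*

*(ii) Let $D\ge1$ and $\zeta=c_3D^4\sqrt{\Delta d(\gamma^2+d)}$, where $c_3$ depends only on $(\alpha,R)$. If $\zeta\le1/2$, then every polynomial $f$ of degree at most $D$ in the observed entries satisfies*
$$
(\mathbb E_1f-\mathbb E_2f)^2\le2\zeta\,\min\{\operatorname{Var}_1f,\operatorname{Var}_2f\}.
$$

An estimator with Hausdorff error below $\Delta/2$ would distinguish the two laws. Part (i) therefore rules out every consistent estimator. Part (ii) rules out even weak separation by polynomials of degree $D$ when $\Delta d(\gamma^2+d)\prec D^{-8}$.

For diffuse classes that are rigid or fixed, with $\delta\simeq1$ and $T\preceq n$, the two theorems meet, up to logarithmic factors, at
$$
\Delta\simeq\frac1{d\,(\gamma^2+d)}. \tag{8}
$$

**Remark 1.** Part (ii) is an unconditional statement about polynomials. For polylogarithmic $D$ it is the customary evidence against polynomial-time algorithms (Kunisky et al., 2022), but it does not prove that none exists. Both parts pass to any class containing $\Lambda$. Theorem 1 does not require diffuseness.

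## 4 Examples

### 4.1 Cancellation with a positive margin

Two examples show the roles of the statistics in (6). Let $e,x,y$ be orthonormal vectors with entries $\pm n^{-1/2}$.

First let $Q_t=\frac12ee^\top+\frac14(-1)^t(ex^\top+xe^\top)$. Every layer has the eigenvalues $(1\pm\sqrt2)/4$. The average of the layers has rank one, and $e^\top Q_te$ carries no information about the alternating sign. However, $Q_te=e/2+(-1)^tx/4$, so $Y$ finds $x$.

Next let $Q_t$ equal
$$
\tfrac12ee^\top+\tfrac1{10}(2xx^\top-yy^\top)\qquad\text{or}\qquad \tfrac12ee^\top+\tfrac1{10}(2yy^\top-xx^\top),
$$
in proportions $1/3$ and $2/3$. The spectrum is always $(0.5,0.2,-0.1)$, and all expected degrees are equal. The average is $\frac12ee^\top+\frac1{10}yy^\top$, which reveals $y$ but loses $x$. Once $y$ is known, $y^\top Q_ty$ distinguishes the two kinds of layer, and a signed sum finds $x$.

Table 1 evaluates (8) for several classes. By (5), the single spectra with margin zero lie in a finite union of hyperplanes.

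**Table 1.** Spacing up to logarithmic factors, for $\alpha=0.1$ and $d\to0$.

| Class | Margin | Spacing |
|---|---|---|
| $\{(0.5,\,0.2,\,-0.1)\}$ | $0.1$ | $d^{-1}$ |
| $\{(0.5,\,0.2,\,-0.1,\,-0.1)\}$ | $0$ | $d^{-2}$ |
| $\{(0.5,\,0.1+d^a,\,-0.1)\}$, $0<a\le1/2$ | $d^a$ | $d^{-1-2a}$ |
| $\{(0.5,\,0.25),\ (0.5,\,-0.25)\}$ | $0$ | $d^{-2}$ |
| $\{(0.5,\,0.25),\ (0.4,\,-0.25)\}$ | $0.25$ | $d^{-1}$ |

The fourth row gives the spectra in the model of Lei et al. (2024). In the fifth row, the leading eigenvalue reveals the sign of the second.

### 4.2 Signatures and gradual shifts

Let $\Lambda_{p,q}$ consist of all members of $\mathcal S_{p+q}$ with $p\ge1$ positive and $q$ negative entries.

**Corollary 1.** *Suppose that $R\alpha\le1/2$ and $p+q\le R$. If $q=0$ or $p=1$, then $\gamma(\Lambda_{p,q})\ge\alpha$. Otherwise $\Lambda_{p,q}$ contains a diffuse class of margin zero, to which Theorem 2 applies.*

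Networks with a single positive eigenvalue, which are disassortative in every remaining direction, therefore admit the same spacing as positive semidefinite ones.

Zhang et al. (2023) motivate model (1) by probabilities that shift continuously. The next result describes what a fixed bound on the step size provides.

**Corollary 2.** *(i) If $R\le2$ and $\|Q_{t+1}-Q_t\|<2\alpha$ within segments, then Assumption 1 holds with $\gamma_{\min}\ge\alpha$.*

*(ii) Let $\alpha\le1/6$ and fix any $\omega>0$. For the class $\{(1/2,\alpha,-\alpha)\}$, which has margin zero, the priors in Theorem 2 can be chosen so that $\|Q_{t+1}-Q_t\|\le\omega$ within segments. The constant $c_3$ then also depends on $\omega$.*

## 5 Conclusion

Positivity is one instance of a more general reason why sparse layers can be pooled efficiently. It suffices that the eigenvalues already found determine the sign of the sum of the remaining ones. For fixed diffuse classes, failure of this condition produces the full low-degree barrier $d^{-2}$.

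Some cases remain open. We have not classified the classes whose margin vanishes only at spectra violating (7), where entrywise nonnegativity may itself prevent cancellation. The dependence on a vanishing margin is shown to be sharp only for rigid classes. We do not claim that the dependence on $\delta$ or the logarithmic factors are optimal.

## Appendix A: Technical proofs

The letter $C$ denotes constants depending only on $(\alpha,R)$.

**Proof of Lemma 1.** We drop the index $t$. Let $v$ be a nonnegative unit eigenvector for $\lambda_1$. By (3), $1\le\|v\|_\infty\|v\|_1\le v^\top e/\alpha$. Hence
$$
\alpha^2\le\lambda_1v^\top e=v^\top Qe\le\|U^\top v\|+\eta. \tag{9}
$$
This settles the case $m=0$.

For $m\ge1$, view $Q$ as an operator on its column space, and put $G=U^\top QU$. Deleting the blocks between the span of $U$ and its orthogonal complement changes $Q$ by at most $\eta$ in norm. By Weyl's inequality, there are indices $j_1<\dots<j_m$ with $|g_i-\lambda_{j_i}|\le\eta$ for all $i$.

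We show that $j_1$ can be replaced by $1$. We have $g_1\le\lambda_1$ and
$$
(\lambda_1I-G)U^\top v=U^\top Q(I-UU^\top)v,
$$
so $(\lambda_1-g_1)\|U^\top v\|\le\eta$. If $\eta\le\alpha^2/2$, then (9) gives $\lambda_1-g_1\le2\eta/\alpha^2$. Otherwise $\lambda_1-g_1\le2\le4\eta/\alpha^2$. The split with $J=\{1,j_2,\dots,j_m\}$ is as required. ∎

**Proof of Lemma 2.** Write $\gamma=\gamma(\Lambda)$. Every split has $\gamma\le|\Sigma(\nu)|\le R$.

Suppose first that $\Sigma(\lambda)=\theta\lambda_1$ on $\Lambda$. Then $|\theta|\le R$. The function $\psi(x)=\theta x_1-\Sigma(x)$ is $2R$-Lipschitz in the sup norm, and $\psi(\mu)=\Sigma(\nu)$. For $s=\operatorname{sgn}\psi$,
$$
s(x)\psi(\mu)\ge|\psi(\mu)|-2|\psi(x)-\psi(\mu)|\ge\gamma-4R\|x-\mu\|_\infty .
$$

For a general class, let $\mathcal M_+$ and $\mathcal M_-$ be the sets of visible parts of length $m$ that occur with nonnegative and nonpositive hidden sums. They are compact, and they are disjoint because $\gamma>0$. Choose $\beta\in(0,1]$ no larger than their sup-norm distance for every $m$. Take $n$ so large that the cells have side at most $\beta/2$. Let $s=1$ on the cells at distance less than $\beta/4$ from $\mathcal M_+$, and $s=-1$ elsewhere.

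If $\|x-\mu\|_\infty<\beta/4$, then $s(x)=\operatorname{sgn}\Sigma(\nu)$, and the claim holds. Otherwise
$$
s(x)\Sigma(\nu)\ge-R\ge\gamma-(8R/\beta)\|x-\mu\|_\infty .
$$
So $\kappa=8R/\beta$ works. ∎

The next two lemmas control the noise.

**Lemma 3.** *Let $E_t$ be finitely many symmetric $n\times n$ matrices. Suppose that their entries on and above the diagonals are independent and centered, bounded by $2$, with variances at most $v$. Let $F$ and $H_t$ be deterministic matrices with $n$ rows and at most $2Rn$ columns. With probability at least $1-(n+T)^{-5}$,*
$$
\Big\|\sum_tF^\top E_tH_t\Big\|\le C\sqrt{v\ell}\,\Big\{\|F\|\Big(\sum_t\|H_t\|_F^2\Big)^{1/2}+\|F\|_F\Big\|\sum_tH_t^\top H_t\Big\|^{1/2}\Big\}+C\ell\,\|F\|_{2,\infty}\max_t\|H_t\|_{2,\infty}.
$$

**Proof.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $n_1\times n_2$ matrices $S_i$ of norm at most $a$, it states that
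$$
\mathbb P\Big(\Big\|\sum S_i\Big\|\ge x\Big)\le(n_1+n_2)\exp\Big(-\frac{x^2/2}{\sigma^2+ax/3}\Big),
$$
where $\sigma^2=\max\{\|\sum\mathbb ES_iS_i^\top\|,\|\sum\mathbb ES_i^\top S_i\|\}$.

Let $f_i$ and $h_{ti}$ be the rows of $F$ and $H_t$, written as columns. The summands are $(E_t)_{ij}(f_ih_{tj}^\top+f_jh_{ti}^\top)$ for $i<j$, and $(E_t)_{ii}f_ih_{ti}^\top$. Their norms are at most $4\|F\|_{2,\infty}\max_t\|H_t\|_{2,\infty}$. The two variance norms are at most $2v\|F\|^2\sum_t\|H_t\|_F^2$ and $2v\|F\|_F^2\|\sum_tH_t^\top H_t\|$. ∎

Define $\bar Y$, $\bar Z$ and $\bar W$ by replacing $B_t$, $B_t'$ and $B_t''$ by $Q_t$, while keeping the signs $s(\widehat g_t)$ unchanged. Note that a clipped matrix has Frobenius norm at most $1/\alpha$.

**Lemma 4.** *Suppose that $L\le n$ and $\epsilon\le1$. Fix a block and a deterministic clipped matrix $\widehat U$ with $m\le R$ columns, and let $H=\widehat U$ or $H=[e,\widehat U]$. With probability at least $1-Cn(n+T)^{-5}$, the quantities*
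$$
\max_t\|\widehat U^\top(B_t'-Q_t)\widehat U\|,\qquad\|Y(H)-\bar Y(H)\|,\qquad\max_{s\in\mathcal F_m}\|Z(s)-\bar Z(s)\|
$$
*are at most $C\epsilon$, and so is $\|W-\bar W\|$ if $Ld^2\ge\ell^2$.*

**Proof.** Since $L\le n$ and $d\le1$,
$$
\ell/n\le\ell/(nd)\le\epsilon^2. \tag{10}
$$
Put $Q_t'=2\Omega_t\circ Q_t$ and $Q_t''=2Q_t-Q_t'$. Apply Lemma 3 to the single matrix $n(Q_t'-Q_t)$, with $v=1$ and identity factors. This gives
$$
\|Q_t'-Q_t\|=\|Q_t''-Q_t\|\le C\big(\sqrt{\ell/n}+\ell/n\big)\le C\epsilon. \tag{11}
$$
Given the $\Omega_t$, the families $(B_t')$ and $(B_t'')$ are independent, with means $Q_t'$ and $Q_t''$. Below, Lemma 3 is applied with $v=4\rho$ to $d(B_t-Q_t)$, or conditionally to $d(B_t'-Q_t')$ or $d(B_t''-Q_t'')$.

*The compressed layers.* Taking both factors equal to $\widehat U$ gives
$$
\|\widehat U^\top(B_t'-Q_t')\widehat U\|\le C(\sqrt{\rho\ell}+\ell/n)/d\le C\epsilon
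$$
by (10). Combine this with (11).

*The statistic $Y$.* Take $F=I$ and $H_t=[0,\dots,H,\dots,0]$, with $H$ in position $t$. Then
$$
\|Y(H)-\bar Y(H)\|\le\frac{C\sqrt{\rho\ell}\,(\sqrt L+\sqrt n)+C\ell/\sqrt n}{d\sqrt L}\le C\epsilon .
$$

*The statistic $Z$.* Condition on all $\Omega_t$ and $B_t'$. This fixes the sign vectors, of which there are at most $4n$. For each one, take $F=I$ and $H_t=s(\widehat g_t)I$ to get
$$
\Big\|\frac1L\sum_ts(\widehat g_t)(B_t''-Q_t'')\Big\|\le\frac{C\sqrt{Ld\ell}+C\ell}{Ld}\le C\epsilon .
$$
Again combine this with (11).

*The statistic $W$.* Write
$$
B_t''B_t'-Q_t^2=(B_t''-Q_t'')B_t'+Q_t''(B_t'-Q_t')+(Q_t''Q_t'-Q_t^2).
$$
The last term has norm at most $C\epsilon$ by (11). Since $\|Q_t''\|_F\le2$, Lemma 3 applied to the transpose bounds the average of the middle term by $C(\sqrt{Ld\ell}+\ell)/(Ld)\le C\epsilon$.

For the first term, put $H_t=dB_t'$. Recall that $d\le1$ and $Ld\ge\ell$. By the scalar Bernstein inequality, with probability at least $1-(n+T)^{-5}$, all row sums of each $H_t$ are at most $C\ell$, and all row sums of $\sum_tH_t$ are at most $CLd$. On this event,
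$$
\sum_t\|H_t\|_F^2\le CnLd,\qquad\Big\|\sum_tH_t^2\Big\|\le C\ell Ld,\qquad\|H_t\|_{2,\infty}\le C\sqrt\ell .
$$
The middle bound holds because the norm of a symmetric nonnegative matrix is at most its largest row sum. Conditioning on all $\Omega_t$ and $B_t'$, Lemma 3 bounds the contribution of the first term to $W-\bar W$ by
$$
\sqrt{\frac d\ell}\cdot\frac{C\ell d\sqrt L+C\ell^{3/2}}{Ld^2}\le C\epsilon ,
$$
where we used $Ld^2\ge\ell^2$. In total, at most $Cn$ events were used. ∎

**Proof of Proposition 1.** Let $\mathcal V$ be the subspace of the segment and $\Pi$ its projector. Assumption 2 gives $\epsilon^2\le2/c_2$, so $\epsilon$ is as small as needed.

We show by induction that, after $m\le r$ completed rounds,
$$
\|\widehat U-U\|_F\le c_0\epsilon\quad\text{for some orthonormal }U\in\mathbb R^{n\times m}\text{ with columns in }\mathcal V. \tag{12}
$$
This is trivial for $m=0$. The input to each block depends only on earlier blocks, so Lemma 4 applies conditionally. We work on the at most $2R$ resulting events, whose total failure probability is at most $(n+T)^{-3}$ for large $n$. By (3), clipping never increases the Frobenius distance to an orthonormal matrix with columns in $\mathcal V$.

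*Step 1: refinement.* Suppose that $m<r$ and that $\widetilde U$ is within Frobenius distance $1/2$ of an orthonormal matrix with $m+1$ columns in $\mathcal V$. Then $\sigma_{m+1}(\Pi\widetilde U)\ge1/2$, so $\sigma_{m+1}(Q_t\widetilde U)\ge\alpha/2$ for every $t$.

The sum of the $r-m$ smallest eigenvalues is a concave function of a symmetric operator on $\mathcal V$. It is at least $\alpha^2/4$ for each $Q_t\widetilde U\widetilde U^\top Q_t$, and hence for their average. Therefore
$$
\sigma_{m+1}\big(\bar Y(\widetilde U)\big)\ge\alpha/(2\sqrt R).
$$
Since $(I-\Pi)\bar Y=0$,
$$
\|(I-\Pi)\check U\|\le\|Y-\bar Y\|/\sigma_{m+1}(Y)\le C\epsilon . \tag{13}
$$
The polar factor of $\Pi\check U$ is thus within Frobenius distance $C\epsilon$ of $\check U$. After clipping, (12) holds for $m+1$. This step fixes $c_0=c_0(\alpha,R)$.

*Step 2: the stopping rule.* Assume (12), and put $\Pi^\perp=I-UU^\top$. For every candidate $X$, the matrix $\bar X$ has norm at most $C$ and columns in $\mathcal V$. Lemma 4 and (12) give
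$$
\|(I-\widehat U\widehat U^\top)X-\Pi^\perp\bar X\|\le C\epsilon\le b/8, \tag{14}
$$
provided that $c_1$ is large. If $m=r$, then $\Pi^\perp\bar X=0$, so the algorithm adds no further column.

If the algorithm does not stop, then by (14) the vector $u$ is within $1/8$ of the orthogonal complement of $U$ in $\mathcal V$. It is therefore within $1/4$ of a unit vector $u^*$ in that complement. Hence $\|\widetilde U-[U,u^*]\|_F\le c_0\epsilon+1/4\le1/2$, and Step 1 applies.

*Step 3: progress.* It remains to show that the algorithm does not stop when $m<r$. By (14), it suffices to find a candidate with $\|\Pi^\perp\bar X\|>2b$. For $\bar Y=\bar Y([e,\widehat U])$, the Cauchy–Schwarz inequality and (12) give
$$
\frac1L\sum_t\eta_t\le\|\Pi^\perp\bar Y([e,U])\|_F\le\sqrt R\,\|\Pi^\perp\bar Y\|+C\epsilon . \tag{15}
$$
If $m=0$, the left side is at least $\alpha^2$, so $Y$ is the required candidate.

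Let $m\ge1$. By Assumption 2, either $d/\ell\ge c_2\epsilon^2/2$ or $\gamma_{\min}^2\ge c_2\epsilon^2/2$. In the first case $Ld^2\ge\ell^2$, so $W$ is a candidate, and $\|\Pi^\perp\bar W\|\ge\alpha^2\sqrt{d/\ell}>2b$ for large $c_2$.

In the second case, take the rule $s$ from Lemma 2 and the splits $(\mu_t,\nu_t)$ from Lemma 1. Lemma 4, (12) and Weyl's inequality give $\|\widehat g_t-g_t\|_\infty\le C\epsilon$. Moreover,
$$
\operatorname{tr}(\Pi^\perp Q_t)=\Sigma(\nu_t)+\Sigma(\mu_t)-\Sigma(g_t).
$$
It follows that, for every $t$ in the block,
$$
s(\widehat g_t)\operatorname{tr}(\Pi^\perp Q_t)\ge\gamma_{\min}-C\kappa(\eta_t+\epsilon).
$$
Average this over $t$. Using (15) and $\operatorname{rank}(\Pi^\perp\bar Z(s))\le R$, we obtain
$$
\gamma_{\min}\le R\,\|\Pi^\perp\bar Z(s)\|+C\kappa\big(\|\Pi^\perp\bar Y\|+\epsilon\big).
$$
Under Assumption 1, $\kappa$ is bounded. Since $\gamma_{\min}\ge\epsilon\sqrt{c_2/2}$, one of the two norms exceeds $2b$ when $c_2$ is large. ∎

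**Proof of Theorem 1.** Fix $t$, in a segment of rank $r$. Since $\Delta\ge4RL+1$, at least one of its two windows lies in that segment. On the event of Proposition 1, $H$ has $r$ columns forming a matrix within $c_0\epsilon$ of an orthonormal basis $V$ of the subspace. Also $\|(I-FF^\top)H\|\le\epsilon$. Therefore
$$
\|(I-FF^\top)V\|\le C\epsilon,\qquad\sigma_r(Q_tH)\ge\alpha-c_0\epsilon .
$$

Whatever the other window returns, clipping ensures that $\|H\|_F\le C$ and $\|H\|_{2,\infty}\le C/\sqrt n$. The definition of $F$ then gives $\|F\|_{2,\infty}\le C/(\epsilon\sqrt n)$. Both matrices are independent of $A_t$. By Lemma 3 and (10),
$$
\|F^\top(B_t-Q_t)H\|\le C\sqrt{\frac\ell{nd}}+\frac{C\ell}{\epsilon nd}\le C\epsilon .
$$
Thus $\|FF^\top B_tH-Q_tH\|\le C\epsilon$. Exactly $r$ singular values of $FF^\top B_tH$ exceed $\alpha/2$, and the argument of (13) gives $\|\widehat\Pi_t-\Pi_t\|_F\le C\epsilon$.

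The last constant does not depend on $c_1$, so the error is at most $b/2$ when $c_1$ is large. By a union bound, this holds for all $t$ with probability at least $1-(n+T)^{-1}$. For $t\notin\Gamma$ we then have $\|\widehat\Pi_t-\widehat\Pi_{t-1}\|_F\le b$. For $t\in\Gamma$, the same norm is at least $\sqrt\delta-b$, which exceeds $b$ because $\delta\ge c_2\epsilon^2$. ∎

**Proof of Theorem 2.** *Construction.* Choose $w$, $(\mu,\nu)$ and $(\mu,\nu')$ attaining (4), with $\mu\in\mathbb R^m$. Independently for each $t$, select $\nu$ with probability $w$ and $\nu'$ otherwise. Let $N_t$ be the diagonal matrix holding the selected entries in uniformly random order. Then $\mathbb EN_t=\pm\gamma I/(r-m)$.

Label the nodes by pairs $(i,z)$ with $i\in[n/4^r]$ and $z\in\{-1,1\}^{2r}$. We call $i$ the group of the node. Give the groups independent uniform signs $\xi_i$, independent of $(N_t)$. Let $z^{[t]}=(z_{m+1},\dots,z_r)$ before the change point, and $z^{[t]}=(z_{r+m+1},\dots,z_{2r})$ from the change point on.

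An index $a$ consists of a time $t$ and an unordered pair of nodes $(i,z),(i',y)$, possibly equal. Give it the edge probability $p_a+X_a$, where
$$
p_a=\rho\Big(\mu_1+\sum_{j=2}^m\mu_jz_jy_j\Big),\qquad X_a=\rho\,\xi_i\xi_{i'}\,(z^{[t]})^\top N_t\,y^{[t]}.
$$
The two priors differ only in the position of the change point.

Within each group, the functions $1$, $z_j$ for $2\le j\le m$, and $\xi_iz_j$ for $j>m$ are orthogonal. So every $Q_t$ has its spectrum in $\Lambda$, the column space is constant on each segment, and $\delta=2(r-m)\ge2$. By (7), both $p_a$ and $p_a+X_a$ lie in $[\alpha\rho,\rho]$. The corresponding Bernoulli variances are at least $\alpha\rho/2$. Finally,
$$
|X_a|\le\rho,\qquad|\mathbb E(X_a\mid\xi)|\le\rho\gamma . \tag{16}
$$

*Part (i).* Let $\mathbb P_0$ be the product law with means $p_a$. Fix either prior and condition on $(N_t)$. Let $X'$ be defined like $X$ from an independent copy $\xi'$ of $\xi$. The chi-squared divergence from $\mathbb P_0$ satisfies
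$$
1+\chi^2=\mathbb E\prod_a\Big(1+\frac{X_aX_a'}{p_a(1-p_a)}\Big)\le\mathbb E\exp(\sigma^\top G\sigma).
$$
Here $\sigma=\xi\circ\xi'$ has independent uniform signs, and $G$ is a deterministic symmetric matrix with entries bounded by $CT\rho$. In particular, $|\operatorname{tr}G|$ and $\|G\|_F$ are at most $CTd$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for an absolute constant $c>0$,
$$
\mathbb P(|\sigma^\top G\sigma-\operatorname{tr}G|>x)\le2\exp\{-c\min(x^2/\|G\|_F^2,\ x/\|G\|)\}.
$$
Integrating this tail shows that $\chi^2\to0$ as $Td\to0$, uniformly in $(N_t)$. Averaging over $(N_t)$ and using the triangle inequality proves (i).

*Part (ii): reduction to moments.* We use the recursion of Rush et al. (2023), and include its derivation. We may assume that $f$ is multilinear. For a set $S$ of indices, let $f_S$ be the corresponding mixed partial derivative, and let $X^S=\prod_{a\in S}X_a$. Define $\mathsf r(\emptyset)=1$ and
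$$
\mathsf r(S)=\mathbb E_1X^S-\sum_{S'\subsetneq S}\mathsf r(S')\,\mathbb E_2X^{S\setminus S'}. \tag{17}
$$
Taylor expansion at $p$ gives
$$
\mathbb E_1f=\sum_Sf_S(p)\,\mathbb E_1X^S=\sum_{|S|\le D}\mathsf r(S)\,\mathbb E_2f_S(p+X).
$$
The term $S=\emptyset$ in the last sum is $\mathbb E_2f$. Given $X$, the products $\prod_{a\in S}(A_a-p_a-X_a)$ are orthogonal. Together with Jensen's inequality, this gives
$$
\operatorname{Var}_2f\ge\mathbb E_2\operatorname{Var}(f\mid X)\ge\sum_{S\ne\emptyset}(\alpha\rho/2)^{|S|}\{\mathbb E_2f_S(p+X)\}^2 .
$$
By the Cauchy–Schwarz inequality,
$$
(\mathbb E_1f-\mathbb E_2f)^2\le\operatorname{Var}_2f\sum_{1\le|S|\le D}\frac{\mathsf r(S)^2}{(\alpha\rho/2)^{|S|}}. \tag{18}
$$

*Part (ii): bounding the coefficients.* For use in Corollary 2, we assume only that each $N_t$ is independent of $(N_{t'})_{|t'-t|\ge h}$. In the present construction $h=1$.

Suppose that some group occurs exactly once among the $2|S|$ endpoints of $S$. Averaging over its sign gives $\mathbb E_1X^S=\mathbb E_2X^S=0$. In every term of the sum in (17), either $S'$ or $S\setminus S'$ has the same property. By induction, $\mathsf r(S)=0$.

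Call $a\in S$ isolated if its time is at distance at least $h$ from the times of all other elements of $S$. Let $u(S)$ count the isolated elements. Conditioning on $\xi$ and using (16), both moments of $X^S$ are at most $\rho^{|S|}\gamma^{u(S)}$ in absolute value, with $0^0=1$. Moreover, $u(S')+u(S\setminus S')\ge u(S)$ and $\gamma\le1$. Induction on $j=|S|$ in (17) now gives
$$
|\mathsf r(S)|\le(2j)^j\rho^j\gamma^{u(S)}, \tag{19}
$$
because $1+\sum_{i<j}\binom ji(2j-2)^i\le1+(2j-1)^j\le(2j)^j$.

*Part (ii): counting.* We count ordered lists of $j$ indices with a nonzero coefficient, and then divide by $j!$. Such a list involves at most $j$ groups. Its endpoints can therefore be chosen in at most
$$
(n/4^r)^j\,j^{2j}\,4^{2rj}=(4^rnj^2)^j
$$
ways.

To count the times, link two positions of the list if their times differ by less than $h$, and choose a rooted spanning forest of the resulting graph. There are at most $j^j$ rooted forests. Suppose that a forest has $u$ isolated vertices and $k$ other trees, so that $k\le(j-u)/2$. It corresponds to at most
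$$
T^{u+k}\min(2h,T)^{j-u-k}\le T^u(2hT)^{(j-u)/2}
$$
lists of times. Hence the sum of $\gamma^{2u}$ over all lists of times is at most $j^j(T\gamma^2+\sqrt{2hT})^j$.

Combining these counts with (19) and $j!\ge(j/3)^j$, the sets of size $j$ contribute at most
$$
\big\{Cj^4d\,(T\gamma^2+\sqrt{hT})\big\}^j \tag{20}
$$
to the sum in (18). Take $h=1$ and $c_3\ge1$ large. The hypothesis $\zeta\le1/2$ implies $\Delta d(\gamma^2+d)\le1$, so (20) is at most $\zeta^j$ for $j\le D$. The sum in (18) is therefore at most $2\zeta$. Exchanging the two priors gives the same bound with $\operatorname{Var}_1f$. ∎

**Proof of Corollary 1.** If $q=0$, every hidden sum is at least $\alpha$. If $p=1$, every hidden sum is at most $-\alpha$. Otherwise take $\lambda_1=1/2$, with $p-1$ entries equal to $\alpha$ and $q$ entries equal to $-\alpha$. This spectrum is diffuse because $R\alpha\le1/2$, and it has a split with hidden part $(\alpha,-\alpha)$. ∎

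**Proof of Corollary 2.** For (i), apply Weyl's inequality on the common column space. No ordered eigenvalue can cross the interval $(-\alpha,\alpha)$ in one step, so the signature is constant on each segment. It is $(1,0)$, $(2,0)$ or $(1,1)$, and each of these classes has margin at least $\alpha$.

For (ii), use the construction of Theorem 2 with $\mu=(1/2)$ and
$$
N_t=\alpha\begin{pmatrix}\cos\phi_t&\sin\phi_t\\ \sin\phi_t&-\cos\phi_t\end{pmatrix}.
$$
Let $h_0=\lceil2\pi\alpha/\omega\rceil$. At the multiples of $h_0$, take the phases $\phi_t$ independent and uniform on the circle. Between consecutive multiples, move counterclockwise at constant speed from one phase to the next. Then $\|N_{t+1}-N_t\|\le2\pi\alpha/h_0\le\omega$.

The arc from one of the independent phases to the next is independent of its starting point. Hence every $\phi_t$ is uniform and $\mathbb EN_t=0$. The eigenvalues of $N_t$ are $\pm\alpha$. For sign vectors $z,y$ we have $|z^\top N_ty|\le2\alpha$, so the edge probabilities lie in $[\alpha\rho,\rho]$, and (16) holds with $\gamma=0$. Finally, $N_t$ is independent of $(N_{t'})_{|t'-t|\ge2h_0}$. The proof of Theorem 2 therefore applies with $h=2h_0$, which changes only the constant in (20). ∎
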